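# Coordinated Action without Combining Information: The Value of Sharing in Bandits with Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit problem of Gordon, Rolf and Tambe, $A$ agents of known sensitivity occupy distinct arms out of $N$. Their Min-Width algorithm pools all rewards, while in their No-Sharing baseline the agents choose in order of sensitivity and each learns only from its own rewards. We ask how much the best policy of the first kind can gain over the best policy of the second. We show that the largest ratio of the two minimax regrets, over all teams and horizons, is $\sqrt{N/(N-A+1)}$ up to factors polylogarithmic in $A$. Sharing is therefore worth a polynomial factor only when almost every arm is occupied. If $A\le N/2$ and there are boundedly many agent types, it is worth only a constant. The upper bounds come from a new algorithm, Random-Handicap, in which each agent subtracts a private random penalty from its upper confidence bounds. It uses no messages, signalling or common randomness. For identical agents its regret is $O(\sqrt{ANT})$, whereas No-Sharing can suffer $\Omega(A\sqrt{NT})$.

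## 1 Introduction

Gordon, Rolf and Tambe [7] study a stochastic multi-armed bandit in which an agent of sensitivity $s_a$ on an arm of mean $\mu_n$ earns a Bernoulli reward of mean $s_a\mu_n$. They compare several levels of information sharing by simulation. Full pooling wins when there are as many agents as arms, but with fewer agents it sometimes loses even to No-Sharing. They attribute these losses to a loose union bound. This leaves a question about the problem itself: **if both information structures are used as well as possible, how much is sharing worth?**

A natural guess is a factor of $\sqrt A$. A planner who pools the rewards of $A$ identical agents has regret $O(\sqrt{ANT})$, while $A$ agents who each learn every arm pay about $A\sqrt{NT}$. We show that this guess is wrong unless the arms are nearly full.

Three ideas lead to the result. First, the team's regret splits exactly into one term per agent. For the first $k$ agents to cover the best $k$ arms, agent $a$ only needs to take one of the $k-a+1$ best arms still free. Second, an agent can meet this easier target by concentrating on a few randomly chosen favorite arms. Third, the arms left free for an agent are independent of its favorites, so the agents can be analyzed separately.

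We combine these ideas in Random-Handicap (§5). For a team of total sensitivity $S$ with $r$ distinct sensitivities, its expected regret is
$$O\Big(\min\{\sqrt r,\ \ln^{3/2}(eA)\}\,\sqrt{SNT}\Big)$$
(Theorem 1). For comparison, the high-probability bound of [7] for Min-Width, which shares everything, is of order $(\max_a s_a/\min_a s_a)A\sqrt{NT\log T}$ for large $T$. We then prove lower bounds for both information structures (Theorem 2), analyze two baselines (§7), and determine the value of sharing for every $A$ and $N$ (Theorem 3).

## 2 Motivating Domains

The three applications in [7] illustrate different parts of the answer.

**Poaching Prevention.** A park may have many more areas than patrols, and merging the patrols' records may be difficult. Here rangers lose at most a polylogarithmic factor in worst-case regret if they know only which areas are already taken.

**COVID Test Allocation.** There are two kinds of test, and results may be confidential. If at most half the floors are tested each day, keeping every tester's results private costs only a constant factor.

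**Hotel Recommendation.** When every hotel receives a customer, the less demanding customers supply reviews of all the alternatives. In this regime, withholding their reviews can cost the most demanding customer a polynomial factor.

## 3 Related Work

The reward model is the position-based model with known position biases, for which Lagrée et al. [10] give pooled estimators and instance-dependent bounds. For identical agents, Audibert et al. [1] obtain pooled regret $O(\sqrt{ANT})$, and Lattimore et al. [12] give a lower bound of this order when there are enough arms. Our pooled lower bound serves as a benchmark and follows the standard change-of-measure method of Auer et al. [2].

Radlinski et al. [13] and Streeter and Golovin [15] run one learner per position and add up the learners' regrets, which gives bounds of order $A\sqrt{NT\log N}$. Our decomposition telescopes over positions as theirs does, but gives each learner a weaker benchmark. Decentralized players can also exchange information through deliberate collisions [3], including under a priority order [14]. Our agents exchange none. Bubeck et al. [4] avoid communication in a harder model, where identical players cannot see which arms are free. Their regret is $\sqrt{T\log T}$ times a large polynomial in $N$. We know of no earlier work that determines the value of sharing under the priority rule of [7].

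Our index builds on Lattimore's Unbalanced MOSS [11], which shifts each arm's confidence bound downward and reduces its exploration accordingly. We draw the shifts at random and use a different bonus. Random subsampling is known to help against a quantile benchmark [5] and when many arms are optimal [6, 16]. Ji et al. [8] give the sharp rate for the latter problem, including a saving when few arms are suboptimal that resembles our inequality (6). These works use a fixed set of arms. Our agents face changing sets, as in sleeping bandits [9], and must meet several quantile benchmarks at once.

## 4 Problem Statement

There are $N\ge2$ arms with unknown means $\mu_n\in[0,1]$, a known horizon $T$, and $A\le N$ agents with known sensitivities $1\ge s_1\ge\dots\ge s_A>0$. In round $t$ the agents occupy distinct arms $f_t(a)$ and receive independent rewards with laws $\mathrm{Bern}(s_a\mu_{f_t(a)})$. Writing $\mu_{(a)}$ for the $a$th largest mean, the regret is
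$$R_T=\sum_{t=1}^T\sum_{a=1}^A s_a\big(\mu_{(a)}-\mu_{f_t(a)}\big).$$
We exclude the case of $N$ identical agents, where regret is always zero.

A **pooled** policy may use all past rewards. In a **private** policy, the agents choose in the order $1,\dots,A$. Agent $a$ sees the set $V_{t,a}$ of arms still free, its own history and its own random bits. Let $R^{\rm pool}$ and $R^{\rm priv}$ be the infima of $\sup_\mu\mathbb E R_T$ over the two classes. The **value of sharing** is
$$\mathrm{VoS}(s,T)=R^{\rm priv}/R^{\rm pool}\ge1.$$

Set $s_a=0$ for $A<a\le N$, and let $K=\min(A,N-1)$. For $1\le k\le K$ and $1\le a\le A$, define
$$d_k=s_k-s_{k+1},\qquad \nu_k=\frac{k(N-k)}N,\qquad S_a=\sum_{b\le a}s_b,\qquad \rho_a=1-\frac{s_N}{s_a}.$$
Thus $\sum_{k=a}^Kd_k=\rho_as_a$. Write $S=S_A$, $\rho=\rho_1$ and $\ell=\ln(eA)$, and let $r$ be the number of distinct values among $s_1,\dots,s_A$. Our bounds use the quantities
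$$D=\sum_kd_k\nu_k,\qquad \Gamma=\sum_k\frac{d_k\nu_k}{\sqrt{S_k}},\qquad \Gamma^+=\sum_k\frac{d_kk}{\sqrt{S_k}}.$$
The ratio $D/S$ is the Gini coefficient of $(s_1,\dots,s_N)$. It satisfies
$$1\le\frac{\rho S}{D}\le\frac{2N}{N-A+1}.\tag{1}$$
Indeed, $D\le\sum_kkd_k=\sum_a\rho_as_a\le\rho S$. If $A<N$, then $\rho=1$ and $D\ge(N-A)S/N$. If $A=N$, then $\nu_k\ge1/2$ gives $D\ge\rho s_1/2\ge\rho S/(2N)$.

Throughout, $C$ denotes a universal constant that may change from line to line.

## 5 Random-Handicap Algorithm

### 5.1 Algorithm Structure

Each agent $a$ acts as follows.

1. Before the first round, draw independent handicaps $\xi_{a,1},\dots,\xi_{a,N}>0$ from one of the distributions in §5.2.
2. In round $t$, pull the arm $n\in V_{t,a}$ that maximizes $U_{a,n}-2\xi_{a,n}$, breaking ties by arm number.
3. Update $U_{a,n}$ from the reward received, as in §5.3.

The free set only restricts the choice. No information is decoded from it.

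### 5.2 Handicap Distributions

An agent with $\rho_a=0$ uses handicaps equal to 1. For the other agents we give two tunings.

The **uniform tuning** suits general teams. It takes $\xi=H_aQ/A$, where $Q$ is uniform on $\{1,\dots,A\}$ and
$$H_a=\sqrt{\frac{\rho_aN\ell}{T\omega_a}},\qquad \omega_a=\sum_{k=a}^K\frac{d_k(N-k)}{(k-a+1)(N-a+1)}.$$

The **quadratic tuning** suits teams with few types. For every $k\ge a$ with $d_k>0$, draw an independent $Q_k$ uniform on $\{1,\dots,k-a+1\}$, and take
$$\xi=\min_k\epsilon_{a,k}Q_k^2,\qquad \epsilon_{a,k}=\sqrt{\frac{N}{Td_k(k-a+1)}}.$$

### 5.3 Update Rule

Suppose an agent of sensitivity $s$ has pulled an arm with handicap $\xi$ exactly $c$ times, for total reward $Z_c$. Its confidence bound is $U(0)=1$ and, for $c\ge1$,
$$U(c)=\min\Big\{1,\ \frac{Z_c}{sc}+\xi\,(sc\xi^2)^{-2/3}\Big\}.\tag{2}$$
The bonus falls below the handicap after $1/(s\xi^2)$ pulls, so arms with large handicaps receive little exploration. The exponent $2/3$ keeps logarithms of $T$ out of the analysis.

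## 6 Theoretical Results

We first split the team's regret among the agents. Let $\theta_j(V)$ be the $j$th largest mean in a set $V$ of arms. Let
$$g_{t,k}=\sum_{a\le k}\big(\mu_{(a)}-\mu_{f_t(a)}\big)$$
be the shortfall of the first $k$ agents in round $t$.

**Proposition 1 (Regret Decomposition).** *For every sequence of assignments,*
$$R_T=\sum_{t=1}^T\sum_{k=1}^Kd_kg_{t,k},\qquad g_{t,k}=\sum_{a=1}^k\big(\theta_{k-a+1}(V_{t,a})-\mu_{f_t(a)}\big)_+.\tag{3}$$
*Moreover, $R_T\le2DT$.*

*Proof.* For the first identity, substitute $s_a=s_N+\sum_{k\ge a}d_k$ into $R_T$. The term in $s_N$ vanishes, because either $s_N=0$ or all arms are occupied.

For the second, let $\Phi_a$ be the sum of the $k-a+1$ largest means in $V_{t,a}$, with $\Phi_{k+1}=0$. Whether or not $f_t(a)$ is among those arms,
$$\Phi_a-\Phi_{a+1}=\max\{\mu_{f_t(a)},\,\theta_{k-a+1}(V_{t,a})\}.$$
Subtract $\mu_{f_t(a)}$ and sum over $a\le k$.

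Finally, the first $k$ agents miss at most $\min(k,N-k)$ of the best $k$ arms. Hence $g_{t,k}\le\min(k,N-k)\le2\nu_k$. ∎

From now on we generate the rewards in advance, as an independent infinite sequence for each agent–arm pair. The next proposition bounds how far (2) ever falls below the mean and how much it exceeds the mean in total.

**Proposition 2 (Concentration Bound).** *Fix $s\in(0,1]$, $\mu\in[0,1]$ and $\xi>0$, and put*
$$\Lambda=\sup_{c\ge0}\frac{(\mu-U(c))_+}{\xi},\qquad X=\sum_{c\ge0}(U(c)-\mu-\xi)_+.$$
*Then $\mathbb E\Lambda^2\le C$ and $\mathbb EX\le C/(s\xi)$.*

*Proof.* Let $M_c=Z_c-sc\mu$ and $z_c=sc\xi^2$. For $Y\sim\mathrm{Bern}(s\mu)$ and $\lambda\ge0$,
$$\mathbb Ee^{-\lambda(Y-s\mu)}\le e^{s\mu(e^{-\lambda}-1+\lambda)}\le e^{s\lambda^2/2}.$$
So $\exp(-\lambda\xi M_c-\lambda^2z_c/2)$ is a supermartingale. For $x,h>0$, the maximal inequality with $\lambda=x/(2h)$ gives
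$$\mathbb P\big[\exists c:\ z_c\le2h,\ -\xi M_c\ge x\big]\le e^{-x^2/(4h)}.\tag{4}$$

If $\Lambda>y\ge1$, then $-\xi M_c>z_c^{1/3}+yz_c$ for some $c\ge1$. Split the values of $z_c$ into intervals $(h,2h]$ with $h=2^iy^{-3/2}$, $i\in\mathbb Z$, and apply (4) with $x=h^{1/3}+yh$. Since $x^2/h\ge h^{-1/3}+y^2h\ge2^{|i|/3}\sqrt y$,
$$\mathbb P[\Lambda>y]\le\sum_{i\in\mathbb Z}\exp\big(-2^{|i|/3}\sqrt y/4\big)\le Ce^{-\sqrt y/4}.$$
This proves the first claim.

If $\xi\ge1$, then $X=0$, so assume $\xi<1$. The terms with $sc<1$ contribute at most $1+1/s\le2/(s\xi)$. Every other term is at most
$$\xi\big(z_c^{-2/3}-\tfrac12\big)_++\big(M_c/(sc)-\xi/2\big)_+.$$
For these terms, $\mathbb EM_c^2\le sc$ and $\mathbb EM_c^4\le sc+3(sc)^2\le4(sc)^2$. Also $(x-\xi/2)_+\le\min\{|x|,8x^4/\xi^3\}$. The expected term is therefore at most $\xi\psi(z_c)$, where
$$\psi(z)=\big(z^{-2/3}-\tfrac12\big)_++\min\{z^{-1/2},32z^{-2}\}.$$
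This function is nonincreasing and integrable on $(0,\infty)$. Hence $\sum_{c\ge1}\xi\psi(z_c)\le(s\xi)^{-1}\int_0^\infty\psi$, which proves the second claim. ∎

Next we bound one agent's regret against the $j$th best free arm.

**Proposition 3 (Quantile Regret Bound).** *Let an agent of sensitivity $s$ face a fixed sequence of free sets $V_1,\dots,V_T$, each of size $v$, and let $n_t$ be the arm it pulls. Suppose its handicaps are independent copies of $\xi$. Let $1\le j<v$, and let $\xi^{(j)}$ be the minimum of $j$ independent copies. Then*
$$\mathbb E\sum_t\big(\theta_j(V_t)-\mu_{n_t}\big)_+\le C\Big(\frac Ns\,\mathbb E\frac1\xi+T\,\mathbb E\xi^{(j)}\Big).\tag{5}$$
*If $\mathbb P[\xi\le x]\le x/H$ for all $x>0$, then also*
$$\mathbb E\sum_t\big(\theta_j(V_t)-\mu_{n_t}\big)_+\le C\Big(\frac Ns\,\mathbb E\frac1\xi+\frac{T(v-j)}H\,\mathbb E\big[(\xi^{(j)})^2\big]\Big).\tag{6}$$

*Proof.* Let $\Lambda_n$ and $X_n$ be the variables of Proposition 2 for arm $n$. Fix a set $J_t$ of $j$ best arms in $V_t$. Let $i_t$ be the arm of $J_t$ with the smallest handicap, and put $\zeta_t=(2+\Lambda_{i_t})\xi_{i_t}$. The index $U-2\xi$ of arm $i_t$ is always at least $\theta_j(V_t)-\zeta_t$.

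The index of the pulled arm is at most $\mu_{n_t}-\xi_{n_t}+e_t$, where $e_t$ is the term of $X_{n_t}$ at its current pull count. The pulled arm has the largest index, and there is no loss when it lies in $J_t$. Therefore
$$\big(\theta_j(V_t)-\mu_{n_t}\big)_+\le e_t+\max_{n\in V_t\setminus J_t}(\zeta_t-\xi_n)_+.$$
Each term of each $X_n$ is used at most once, so $\mathbb E\sum_te_t\le\sum_n\mathbb EX_n\le C(N/s)\,\mathbb E[1/\xi]$.

The handicaps determine $i_t$ and are independent of the reward sequences. Conditioning on them, Proposition 2 gives $\mathbb E\zeta_t^p\le C\,\mathbb E[(\xi^{(j)})^p]$ for $p=1,2$. Bounding the maximum by $\zeta_t$ proves (5).

For (6), bound the maximum by the sum of its $v-j$ terms. If $n\notin J_t$, then $\xi_n$ is independent of $\zeta_t$, so
$$\mathbb E(\zeta_t-\xi_n)_+=\mathbb E\int_0^{\zeta_t}\mathbb P[\xi\le x]\,dx\le\frac{\mathbb E\zeta_t^2}{2H}.\qquad∎$$

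Summing over the agents gives the regret of the team.

**Theorem 1 (Random-Handicap Regret Bound).** *For every team, horizon and mean vector:*

*(a) with the uniform tuning, $\ \mathbb ER_T\le C\ell^{3/2}\sqrt{NT\min\{\rho D,\ \Gamma\Gamma^+\}}\le C\ell^{3/2}\sqrt{SNT}$;*

*(b) with the quadratic tuning, $\ \mathbb ER_T\le C\sqrt{NT}\sum_k\sqrt{kd_k}\le C\sqrt{rSNT}$.*

*Proof.* By Proposition 1, $\mathbb ER_T=\sum_a\mathcal E_a$, where
$$\mathcal E_a=\sum_{k=a}^Kd_k\,\mathbb E\sum_t\big(\theta_{k-a+1}(V_{t,a})-\mu_{f_t(a)}\big)_+.$$
Agents with $\rho_a=0$ have $\mathcal E_a=0$. The entire sequence $(V_{t,a})_{t\le T}$ is a function of the handicaps and reward sequences of agents $1,\dots,a-1$. We may therefore condition on it and apply Proposition 3 with $j=k-a+1$ and $v=N-a+1$.

(a) The uniform tuning satisfies $\mathbb E[1/\xi]\le\ell/H_a$ and $\mathbb P[\xi\le x]\le x/H_a$. Write $Q=\lceil Au\rceil$ with $u$ uniform on $(0,1)$. The minimum of $j$ such variables $u$ has second moment at most $2/j^2$. Since $j\le A$, this gives $\mathbb E[(\xi^{(j)})^2]\le6H_a^2/j^2$.

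Take the better of (5) and (6), and use
$$\min\Big\{\frac1j,\frac{v-j}{j^2}\Big\}\le\frac{2(v-j)}{jv}.$$
Summing with weights $d_k$ yields
$$\mathcal E_a\le C\Big(\frac{\rho_aN\ell}{H_a}+T\omega_aH_a\Big)\le C\sqrt{\ell NT\rho_a\omega_a}.$$
Put $p_a=a(N-a+1)/N$. Since $1/p_a\le1/a+1/(N-a+1)$, we have $\sum_{a\le A}1/p_a\le2\ell$. By Cauchy–Schwarz,
$$\Big(\sum_a\sqrt{\rho_a\omega_a}\Big)^2\le2\ell\sum_kd_k\frac{N-k}N\sum_{a\le k}\frac{a\rho_a}{k-a+1}\le2\ell^2\sum_kd_k\frac{N-k}N\max_{a\le k}a\rho_a.\tag{7}$$
As $a\rho_a\le k\rho$ for $a\le k$, the right side is at most $2\ell^2\rho D$.

For the other bound, note that $S_k/k$ is nonincreasing, so $k/\sqrt{S_k}$ is nondecreasing. Hence $k/\sqrt{S_k}\ge\min(k,a)/\sqrt{S_a}$ for all $k$, and
$$\Gamma^+\ge\frac{\sum_kd_k\min(k,a)}{\sqrt{S_a}}=\frac{\sum_{b\le a}\rho_bs_b}{\sqrt{S_a}}\ge\rho_a\sqrt{S_a}.$$
For $a\le k$ this gives $a\rho_a\le\Gamma^+k/\sqrt{S_k}$. So the right side of (7) is also at most $2\ell^2\Gamma\Gamma^+$.

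(b) Write $j_k=k-a+1$, and let all sums run over $k\ge a$ with $d_k>0$. Since $\sum_qq^{-2}<2$, we have $\mathbb E[1/\xi]\le\sum_k2/(j_k\epsilon_{a,k})$. The minimum of $j_k$ copies of $Q_k$ exceeds an integer $q\ge0$ with probability at most $e^{-q}$. Thus $\mathbb E\xi^{(j_k)}\le C\epsilon_{a,k}$. By (5) and $\sum_kd_k\le s_a$,
$$\mathcal E_a\le C\sum_k\Big(\frac N{j_k\epsilon_{a,k}}+Td_k\epsilon_{a,k}\Big)\le C\sum_k\sqrt{\frac{NTd_k}{k-a+1}}.$$
Summing over $a\le k$ gives the first inequality. The second is Cauchy–Schwarz, because at most $r$ of the $d_k$ are positive and $\sum_kkd_k\le S$. ∎

We now turn to lower bounds. A pooled policy can use the total sensitivity $S$ to place its first $k$ agents, whereas a private policy can use only $S_k$.

**Theorem 2 (Lower Bounds).** *For every team and horizon,*
$$R^{\rm pool}\ge\frac{D\min\{T,\sqrt{NT/S}\}}{C\min(r,\ell)},\qquad R^{\rm priv}\ge\frac{\sum_kd_k\nu_k\min\{T,\sqrt{NT/S_k}\}}{C\min(r,\ell)}.$$

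*Proof.* Partition $\{1,\dots,K\}$ into blocks according to $\lfloor\log_2(k/(N-k))\rfloor$. The odds $k/(N-k)$ vary by a factor of at most $K(N-1)/(N-K)\le K^2$, so there are at most $3\ell$ blocks. At most $r$ blocks contain an index with $d_k>0$.

Fix a block $\mathcal B$. We construct a prior under which every pooled policy satisfies
$$\mathbb E\sum_tg_{t,k}\ge\frac{\nu_k}{512}\min\{T,\sqrt{NT/S}\}\qquad\text{for all }k\in\mathcal B.\tag{8}$$
Let $k_0\in\mathcal B$ maximize $\nu_k$, and put $p=k_0/N$ and $\nu=\nu_{k_0}=Np(1-p)$. Draw independent $B_n\sim\mathrm{Bern}(p)$, and set
$$\mu_n=\tfrac14+\Delta B_n,\qquad\Delta=\tfrac1{32}\min\{1,\sqrt{N/(ST)}\}.$$
Let $G=\sum_nB_n$ and $\phi(k)=\mathbb E\min(k,G)-pk$. If $F_{t,k}$ is the set of arms held by the first $k$ agents, then
$$\mathbb Eg_{t,k}=\Delta\Big(\phi(k)-\sum_n\mathrm{Cov}\big(B_n,\mathbf 1\{n\in F_{t,k}\}\big)\Big).\tag{9}$$

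Since $\nu\ge1/2$,
$$\phi(k_0)=\nu-\tfrac12\mathbb E|G-k_0|\ge\nu-\tfrac12\sqrt\nu\ge\nu/4.$$
The function $\phi$ is concave and vanishes at $0$ and $N$. Every $k\in\mathcal B$ has $k\ge k_0/2$ and $N-k\ge(N-k_0)/2$, so $\phi(k)\ge\nu/8$.

Let $\delta_n$ be the total variation distance between the laws of the history given $B_n=0$ and given $B_n=1$. The $n$th covariance in (9) is at most $p(1-p)\delta_n$. Let $W_n=\sum_{t,a}s_a\mathbf 1\{f_t(a)=n\}$, so that $\sum_nW_n=ST$.

By the inequality $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, a pull of arm $n$ by agent $a$ contributes at most $\frac{16}3s_a\Delta^2$ to the relative entropy, in either direction. Fix the other bits. The chain rule and Pinsker's inequality bound the squared total variation distance by $\frac83\Delta^2\,\mathbb E[W_n\mid B_1,\dots,B_N]$, for either value of $B_n$. Averaging over the bits and using convexity gives $\delta_n^2\le\frac83\Delta^2\,\mathbb EW_n$. Therefore
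$$\sum_n\delta_n\le\Delta\sqrt{8NST/3}\le N/16.$$
The covariances in (9) thus sum to at most $\nu/16$, which proves (8).

All $g_{t,k}$ are nonnegative. The pooled bound follows from (3) and (8) by choosing the block with the largest contribution.

For a private policy, let $b=\max\mathcal B$. Agents $1,\dots,b$ are unaffected by later agents, so their joint behavior is a pooled policy for the team $(s_1,\dots,s_b)$. Hence (8) holds with $S_b$ in place of $S$. For $k\in\mathcal B$ we have $b\le2k$, so $S_b\le2S_k$. Choosing the best block again finishes the proof. ∎

The private bound would still hold if the agents had common randomness and saw the rewards of all earlier agents. Its only restriction is that no information passes from later agents to earlier ones.

**Corollary 1 (Private Minimax Regret).** *Suppose $T\ge N/s_1$ and $d_k=0$ for all $k>3N/4$. Then*
$$\frac{\Gamma\sqrt{NT}}{C\ell}\le R^{\rm priv}\le C\ell^{3/2}\,\Gamma\sqrt{NT}.$$

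*Proof.* The hypotheses give $\sqrt{NT/S_k}\le T$ and $\Gamma^+\le4\Gamma$. Apply Theorems 1(a) and 2. ∎

This covers every team with $A\le3N/4$. It also covers fully occupied systems in which roughly the weakest quarter of the agents are alike, such as the five-ranger team $(0.3,0.2,0.1,0.1,0.1)$ of [7].

## 7 Baselines

### 7.1 No-Sharing

We first show that the original private algorithm does pay the factor $\sqrt A$. At sensitivity 1, No-Sharing [7] gives an arm pulled $c$ times the index $\hat\mu+w(c)$. Here $\hat\mu$ is the agent's own empirical mean, $w(c)=\sqrt{L/(2c)}$ and $L=\ln(2ANT/\delta)$. Unpulled arms have infinite index.

**Proposition 4 (No-Sharing Lower Bound).** *Let all sensitivities be 1, with $N\ge66A$ and $T\ge NL$. For some mean vector, No-Sharing has $R_T\ge\frac18A\sqrt{NTL}$ with probability at least $1-\delta$.*

*Proof.* Put $w_0=w(2T/N)=\frac12\sqrt{NL/T}$. Give $A$ good arms mean $w_0/2$ and the other arms mean zero. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every index is at most its arm's mean plus $2w(c)$.

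An agent always has more than $N/2$ free arms. It has pulled one of them at most $2T/N$ times, and that arm has index at least $w_0$. So it pulls a good arm with count $c\ge1$ only if $w_0/2+2w(c)\ge w_0$, which means $c\le32T/N$.

Each agent therefore spends at most $A(32T/N+1)\le33AT/N\le T/2$ rounds on good arms. The regret is at least $A(T/2)(w_0/2)$. ∎

### 7.2 Pooled UCB

Next we exhibit a team for which pooling helps. Let $m=\max(1,N-A)$ and assume $m\le N/4$. The **two-tier team** has $m$ agents of sensitivity 1 and $A-m$ agents of sensitivity $1/2$.

**Proposition 5 (Pooled Regret Bound).** *For the two-tier team, $R^{\rm pool}\le Cm\sqrt{T\ln(NT)}$.*

*Proof.* In its records, the planner replaces each reward of a sensitivity-1 agent by zero with probability $1/2$. Every pull of arm $n$ then yields a $\mathrm{Bern}(\mu_n/2)$ sample. Let $\hat\mu_n$ be twice the sample mean, or zero if there are no samples. After $c_n$ pulls, put
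$$w_n=\sqrt{L/\max(c_n,1)},\qquad L=2\ln(2NT^2).$$
As in [7], assign the agents in decreasing order of $\hat\mu_n+w_n$.

By Hoeffding's inequality, $|\hat\mu_n-\mu_n|\le w_n$ throughout, except with probability $1/T$. The exception contributes at most $2D\le2m$ to the expected regret. Otherwise, pair each top-$k$ arm missed by the first $k$ agents with an arm outside the top $k$ that they hold. Comparing indices shows that $g_{t,k}$ is at most the sum of $2w_n$ over these held arms. Only $k=m$ and, if $A<N$, $k=A$ have $d_k>0$.

The widths over any $\tau$ pulls of one arm sum to at most $3\sqrt{L\tau}$. For $k=A<N$, only $m$ arms lie outside the top $k$, so $\sum_tg_{t,A}\le6m\sqrt{LT}$.

For $k=m$, consider the rounds in $(\tau,2\tau]$, for $\tau=1,2,4,\dots$ below $T$. At most $m$ arms are vacant in each round. Hence at most $2m$ arms were pulled fewer than $\tau/2$ times in the first $\tau$ rounds. Their widths in this interval total at most $6m\sqrt{L\tau}$. All other arms have width at most $\sqrt{2L/\tau}$, and the first $m$ agents make at most $m\tau$ pulls. Summing over $\tau$, and adding $m$ for the first round, gives $\sum_tg_{t,m}\le Cm\sqrt{LT}$. ∎

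## 8 The Value of Sharing

We can now answer the question of §1.

**Theorem 3 (Value of Sharing).** *For all $N\ge2$ and $1\le A\le N$,*
$$\frac1{C\sqrt\ell}\sqrt{\frac N{N-A+1}}\ \le\ \sup_{s,T}\mathrm{VoS}(s,T)\ \le\ C\ell^{5/2}\sqrt{\frac N{N-A+1}}.$$
*More precisely, every team and horizon satisfy $\mathrm{VoS}\le C\ell^{5/2}\sqrt{\rho S/D}$. If $A\le N/2$, they also satisfy $\mathrm{VoS}\le Cr^{3/2}$.*

*Proof.* If $T\le N/S$, compare $R_T\le2DT$ with Theorem 2 to get $\mathrm{VoS}\le C\min(r,\ell)$. If $T>N/S$, divide the bounds of Theorem 1 by the pooled bound of Theorem 2. This gives
$$\mathrm{VoS}\le C\ell^{5/2}\sqrt{\rho S/D}\qquad\text{and}\qquad\mathrm{VoS}\le Cr^{3/2}S/D.$$
When $A\le N/2$ we have $D\ge S/2$. Together with (1), this proves all the upper bounds.

For the lower bound, let $m=\max(1,N-A)\le N-A+1$. If $m>N/4$, then $N/(N-A+1)<4$ and $\mathrm{VoS}\ge1$ suffices. Otherwise take the two-tier team, which has $r=2$, $d_m=1/2$, $\nu_m\ge3m/4$ and $S_m=m$. For $T\ge N$, Theorem 2 gives $R^{\rm priv}\ge\sqrt{mNT}/C$. By Proposition 5,
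$$\mathrm{VoS}\ge\frac1C\sqrt{\frac N{m\ln(NT)}}.$$
Take $T=N$. Since $A\ge3N/4$, we have $\ln(NT)\le C\ell$. ∎

## 9 Discussion

The worst-case value of sharing is governed by the fraction of vacant arms. When many arms are vacant, even a pooled policy must pay to explore them, and independent handicaps divide that work almost as well. When few are vacant, the weaker agents observe nearly every arm in the course of ordinary play. The stronger agents can benefit from those observations only if they are shared. This agrees in direction with the simulations of [7], although our unspecified constants make no prediction at those small sizes.

The results have several limits. They concern expected worst-case regret at a known horizon. We do not claim logarithmic regret on a fixed instance, where sharing may be worth more, and we have not tested the algorithm experimentally. Theorem 3 leaves a gap of $\ell^3$. Outside Corollary 1, our bounds on the private regret of a particular team can differ polynomially. For example, for $N-1$ agents of sensitivity 1 they place it between $\Omega(\sqrt T)$ and $O(\ell^{3/2}\sqrt{NT})$.

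## 10 Conclusion

Up to polylogarithmic factors in the number of agents, sharing rewards improves minimax regret by at most $\sqrt{N/(N-A+1)}$, and some team with at most two types attains this factor. When a constant fraction of the arms is vacant, agents who use only their own rewards and private random handicaps nearly match a planner who sees everything.

## References

[1] J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[3] E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

[4] S. Bubeck, T. Budzinski and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. *COLT*, 2021.

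[5] A. R. Chaudhuri and S. Kalyanakrishnan. Quantile-regret minimisation in infinitely many-armed bandits. *UAI*, 2018.

[6] R. de Heide, J. Cheshire, P. Ménard and A. Carpentier. Bandits with many optimal arms. *NeurIPS*, 2021.

[7] L. Gordon, E. Rolf and M. Tambe. Combining diverse information for coordinated action: Stochastic bandit algorithms for heterogeneous agents. *ECAI*, 2024. arXiv:2408.03405.

[8] K. Ji, Q. Di, Q. Zhao and Q. Gu. Minimax optimal regret for bandits with multiple optimal arms. arXiv:2612.40129.

[9] R. Kleinberg, A. Niculescu-Mizil and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.

[10] P. Lagrée, C. Vernade and O. Cappé. Multiple-play bandits in the position-based model. *NeurIPS*, 2016.

[11] T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

[12] T. Lattimore, B. Kveton, S. Li and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.

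[13] F. Radlinski, R. Kleinberg and T. Joachims. Learning diverse rankings with multi-armed bandits. *ICML*, 2008.

[14] A. Sankararaman, S. Basu and K. A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. *AISTATS*, 2021.

[15] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.

[16] Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.
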